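# Minimax Exponents for the Score and the Fisher Information of a Smoothed Strongly Log-Concave Density in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent draws from a 1-strongly log-concave density $f$ on $\mathbb R^d$, with mean of norm at most $\sqrt d$, and estimate features of $f*\varphi_t$, where $\varphi_t$ is the $N(0,tI)$ density. The dimension grows, and $n$ is superpolynomial and subexponential in $d$. Put $\kappa=\log n/\log(d/\log n)$. For every fixed $t>0$, the minimax risk of estimating the score, or the density in Kullback–Leibler divergence, is $d(1+t)^{-(1+o(1))\kappa}$. The minimax errors for the Fisher information and the entropy lie between this rate and $d(1+t)^{-(2+o(1))\kappa}$. Thus constant additive accuracy requires $\exp(\Theta(\log^2d))$ samples. When $\log n\gg\log^2d$, third-order debiasing attains an exponent that approaches $2$ as $t$ grows. The main tool is a log-Sobolev inequality that improves by a factor $k$ when two Brenier maps share their low-order Hermite coefficients.

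## 1. Introduction

Gaussian smoothing was proposed by Goldfeld et al. (2020) as a remedy for the curse of dimensionality in estimating information measures. For $f_t=f*\varphi_t$, the entropy, the mutual information of the Gaussian channel and the optimal denoising error are all governed by the Fisher information
$$\mathcal I_t=\int_{\mathbb R^d}\frac{|\nabla f_t|^2}{f_t}.\tag{1}$$
Kotekal (2025) found the minimax rate for (1) in dimension one, for small and large $t$, when $f$ is Hölder and bounded below on an interval. In that setting plug-in estimators are optimal.

In dimension $d$, the parametric rates of Goldfeld et al. carry a factor exponential in $d$. This leaves open how much a given amount of noise helps when exponentially many samples are unavailable. We study that question for strongly log-concave densities. With $n=d^{\kappa}$ samples, one can learn the interactions of order up to about $\kappa$. We show that noise of variance $t$ suppresses everything else by a factor of roughly $(1+t)^{-\kappa}$, as it would for an infinitesimal perturbation of a Gaussian. This holds even though the unlearned part of $f$ may carry a large amount of information.

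### 1.1. Related work

Goldfeld et al. (2020) also prove that exponential dependence on $d$ is unavoidable for general input distributions. Rates for smoothed scores in fixed dimension appear in Wibisono, Wu and Yang (2024), Dou et al. (2024) and arXiv:2612.20249. Lewis et al. (2025) treat univariate log-concave scores. In growing dimension, Eldan (2011) showed that polynomially many points do not determine the volume of a convex body. Our lower bound follows his plan of hiding a random convex structure behind a rotation-invariant law. Bizeul and Klartag (2025) study Lipschitz regression with subexponentially many samples.

Our inequality builds on the transport proof of the log-Sobolev inequality by Cordero-Erausquin (2002). Comparing two Brenier maps from a common source is standard; see Ambrosio, Gigli and Savaré (2005) and Kolesnikov (2013). Kipp and Milman (2026) use the Gaussian Brenier map to prove the slicing theorem. The closest antecedents of our contraction estimate are:

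- the improved Gaussian log-Sobolev inequality for centered measures of Fathi, Indrei and Ledoux (2016);
- the spectral comparison under Lipschitz maps of Milman (2018);
- the asymptotics under moment matching of Chen and Niles-Weed (2022), for fixed $d$ and $t\to\infty$.

The debiasing step adapts the quadratic and cubic corrections of Laurent (1997) and Kerkyacharian and Picard (1996).

### 1.2. Main contribution

Let $\mathcal F_d$ consist of the densities $f=e^{-V}$ on $\mathbb R^d$ such that $V-|x|^2/2$ is convex and $|\int xf|\le\sqrt d$. The potential may be nonsmooth and may take the value $+\infty$. Write $h$ for differential entropy, $D(p\|q)$ for Kullback–Leibler divergence, and $\mathcal I(p\|q)=\int|\nabla\log(p/q)|^2p$. Given i.i.d. $X_1,\dots,X_n\sim f$, define
$$R_{\rm Fi}=\inf_{\widehat{\mathcal I}}\sup_{f\in\mathcal F_d}E|\widehat{\mathcal I}-\mathcal I_t|,\qquad R_{\rm sc}=\inf_{\hat s}\sup_{f\in\mathcal F_d}E\int|\hat s-\nabla\log f_t|^2f_t,$$
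$$R_{\rm ent}=\inf_{\hat h}\sup_{f\in\mathcal F_d}E|\hat h-h(f_t)|,\qquad R_{\rm KL}=\inf_{\hat p}\sup_{f\in\mathcal F_d}E\,D(f_t\|\hat p).$$
Asymptotic statements refer to the regime
$$d\to\infty,\qquad \frac{\log n}{\log d}\to\infty,\qquad \frac{\log n}{d}\to0,\qquad\text{with }\ \kappa:=\frac{\log n}{\log(d/\log n)}.\tag{2}$$

**Theorem 1.1.** *Assume (2). Let $t=t_d>0$ be bounded and satisfy $t\kappa/\log\kappa\to\infty$, as every fixed $t>0$ does.*

*(i) Both $R_{\rm sc}$ and $R_{\rm KL}$ equal $d\,(1+t)^{-(1+o(1))\kappa}$.*

*(ii) For $R\in\{R_{\rm Fi},R_{\rm ent}\}$,*
$$d\,(1+t)^{-(2+o(1))\kappa}\le R\le d\,(1+t)^{-(1+o(1))\kappa}.$$

*(iii) For every $\delta>0$ there is $t_\delta$ with the following property. If $t\ge t_\delta$ is fixed and $\log n/\log^2d\to\infty$, then $R_{\rm Fi}$ and $R_{\rm ent}$ are eventually at most $(1+t)^{-(2-\delta)\kappa}$.*

*Remark* 1.2. When $\log n=d^{o(1)}$, the rate in (i) is
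$$d\cdot n^{-(1+o(1))\log(1+t)/\log d}.$$
The dimension enters the exponent only through its logarithm.

*Remark* 1.3. Suppose a smooth score estimate $\hat s$ is fitted on one sample, and $\mathcal I_t$ is estimated by averaging $-|\hat s|^2-2\operatorname{div}\hat s$ over fresh draws from $f_t$. Whenever integration by parts is valid, the bias is minus the score risk. The worst-case error is therefore at least $R_{\rm sc}$. By (i) and (iii), every such first-order estimator is suboptimal for large fixed $t$ when $\log n\gg\log^2d$. This contrasts with the one-dimensional theory.

*Remark* 1.4. We do not determine the exact constant in $[1,2]$ in part (ii). Our estimators are not claimed to be computationally efficient, and the proofs use strong log-concavity essentially.

## 2. Minimax upper bound

### 2.1. A higher-order log-Sobolev inequality

Call $p=e^{-V}$ *$\sigma$-regular* if $V$ is smooth and $\sigma^{-2}I\preceq\nabla^2V\preceq CI$ for some finite $C$. For $f\in\mathcal F_d$ and $s>0$, the density $f_s$ is $\sqrt{1+s}$-regular.

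Let $T_p$ be the Brenier map from $\varphi_1$ to $p$. Norms of vector fields are taken in $L^2(\varphi_1)$. Let $\Pi_k$ be the orthogonal projection onto polynomial vector fields of degree at most $k-2$, with $\Pi_1=0$.

**Theorem 2.1.** *If $p,q$ are $\sigma$-regular and $k\ge1$ is an integer, then*
$$\frac{\|T_p-T_q\|^2}{2\sigma^2}\le D(p\|q)\le\frac{\sigma^2}{2k}\,\mathcal I(p\|q)+\frac{k}{2\sigma^2}\|\Pi_k(T_p-T_q)\|^2.\tag{3}$$

The left inequality is a known form of Talagrand's inequality. On the right, $k=1$ gives the Bakry–Émery inequality. The case $k=2$, with $q=\varphi_1$ and $p$ centered, gives the constant of Fathi, Indrei and Ledoux. Integrating (3) along the heat flow produces a small net.

**Proposition 2.2.** *Let $\bar t\ge1$ and $k\ge2$. There is a finite set $\mathcal N\subset\mathcal F_d$ with*
$$\log|\mathcal N|\le d\,C_0^k\binom{d+k}{k},\qquad C_0=C_0(\bar t),$$
*such that every $f\in\mathcal F_d$ has some $g\in\mathcal N$ satisfying*
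$$D(f_s\|g_s)+\mathcal I(f_s\|g_s)\le80\,dk^2(1+s)^{-k}\qquad\text{for all }s\in[2/k,\bar t].$$

### 2.2. Minimum contrast estimators

Add independent noise to the data to obtain $Y_1,\dots,Y_n\sim f_t$, and let $P_n$ denote their empirical average. Use the logarithmic contrast and the contrast of Hyvärinen (2005):
$$L_{g,t}=-\log g_t,\qquad S_{g,t}=|\nabla\log g_t|^2+2\Delta\log g_t.$$
Their means are
$$E L_{g,t}(Y)=h(f_t)+D(f_t\|g_t),\qquad E S_{g,t}(Y)=-\mathcal I_t+\mathcal I(f_t\|g_t).\tag{4}$$
Set
$$\hat h=\min_{g\in\mathcal N}P_nL_{g,t},\qquad \widehat{\mathcal I}=-\min_{g\in\mathcal N}P_nS_{g,t}.$$
The first minimizer supplies $\hat p=g_t$, and the second supplies $\hat s=\nabla\log g_t$.

**Theorem 2.3.** *Let $\bar t\ge1$ and $k\ge2$. There is $C=C(\bar t)$ such that, if $2/k\le t\le\bar t$ and $n\ge d\,C^k\binom{d+k}{k}$, all four estimators have worst-case risk at most $Cdk^2(1+t)^{-k}$.*

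In regime (2), Lemma C.2 permits $k=\lceil(1-\delta)\kappa\rceil$ for any fixed $\delta\in(0,1)$. Since $\log\kappa=o(\kappa\log(1+t))$, this proves the upper bounds in Theorem 1.1(i) and (ii).

### 2.3. High noise regime

Given a pilot $g$, the bias of $P_nL_{g,t}$ is $D(f_t\|g_t)$. We expand this bias to third order in $f_t/g_t-1$ and estimate the quadratic and cubic terms. The quadratic term can be estimated on a space of dimension nearly $n^2$, which doubles the accessible degree. De Bruijn's identity then transfers the result to $\mathcal I_t$. Appendix A.4 gives the construction and proves Theorem 1.1(iii).

## 3. Minimax lower bound

**Theorem 3.1.** *Under (2) and the conditions on $t$ in Theorem 1.1, for every fixed $\delta\in(0,1)$,*
$$\min(R_{\rm sc},R_{\rm KL})\ge d(1+t)^{-(1+\delta+o(1))\kappa},\qquad \min(R_{\rm Fi},R_{\rm ent})\ge d(1+t)^{-(2+\delta+o(1))\kappa}.$$

Letting $\delta\downarrow0$ gives the lower bounds in Theorem 1.1.

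The construction perturbs a Gaussian by a random spherical harmonic. Take $a=1+\delta$ for the first bound and $a=2+\delta$ for the second. Let $\ell\sim a\kappa$ be even. Let $\Upsilon_1,\dots,\Upsilon_N$ be an orthonormal basis of the spherical harmonics of degree $\ell$, for the uniform probability on $S^{d-1}$. Since $\binom{d+\ell-2}{\ell}\le N\le\binom{d+\ell}{\ell}$, we have $N=n^{a+o(1)}$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals $1$ on $[1/2,\infty)$. With independent standard normal $\xi_j$ and $\beta=\ell^{-4}$, put
$$F=N^{-1/2}\sum_j\xi_j\Upsilon_j,\qquad H(x)=\sqrt d\,\chi(|x|/\sqrt d)\,F(x/|x|),$$
$$w(x)=\exp\Big(\beta H(x)-\tfrac12\beta^2E H(x)^2\Big),\qquad M=\int w\varphi_1,\qquad f^H=\frac{w\varphi_1}{M}.\tag{5}$$
With high probability, a slight contraction of $f^H$ belongs to $\mathcal F_d$. We show that learning the perturbation requires nearly $N$ samples, and that detecting it requires nearly $\sqrt N$.

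## 4. Mutual information, denoising and sample complexity

Let $Y=X+\sqrt tZ$, where $X\sim f$ and $Z\sim\varphi_1$ are independent. Then
$$I(X;Y)=h(f_t)-\tfrac d2\log(2\pi et),\qquad E|X-E[X|Y]|^2=td-t^2\mathcal I_t.$$
Thus the minimax errors for the mutual information and the minimum mean squared error are $R_{\rm ent}$ and $t^2R_{\rm Fi}$.

By Tweedie's formula, the excess risk of the denoiser $y+t\hat s(y)$ is $t^2$ times the score loss. Theorem 2.3 uses only noisy samples, while Theorem 3.1 allows clean ones. Under the hypotheses of Theorem 1.1, the minimax empirical Bayes regret over $\mathcal F_d$ is therefore also $d(1+t)^{-(1+o(1))\kappa}$.

**Corollary 4.1.** *Fix $t>0$. Suppose $d\to\infty$, $d/\varepsilon\to\infty$ and $\log(d/\varepsilon)=d^{o(1)}$. Put $L=\log(d/\varepsilon)/\log(1+t)$. The least $n$ giving $R_{\rm sc}\le\varepsilon$, or $R_{\rm KL}\le\varepsilon$, is $d^{(1+o(1))L}$. For $R_{\rm Fi}$ and $R_{\rm ent}$, the least such $n$ lies between $d^{(1/2-o(1))L}$ and $d^{(1+o(1))L}$.*

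*Proof.* For fixed $b>0$, the choice $n=\lceil d^{bL}\rceil$ satisfies (2) with $\kappa\sim bL$. Apply Theorem 1.1 and the monotonicity of minimax risk in $n$. $\square$

For example, learning the score to a fixed total error takes $\exp\{(1+o(1))\log^2d/\log(1+t)\}$ samples.

## 5. Proof ideas

### 5.1. Upper bound: contraction in transport coordinates

Two densities that the data cannot separate may be almost mutually singular, so one cannot begin by linearizing their ratio. In Brenier coordinates, however, relative entropy is strongly convex in the Gaussian Sobolev norm. That norm gives Hermite degree $j$ the weight $j+1$. Once the low degrees agree, the convexity constant improves by a factor $k$. We impose this agreement on a grid of noise levels, which forces relative entropy to decay at rate $k/(1+s)$ along the heat flow.

### 5.2. Lower bound: bounding the dependence between samples

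Under (5), the averaged law of $m$ observations has divergence at most about $d^2m^2/N$ from $m$ independent Gaussians. This rules out detection when $m^2\ll N/d^2$. Dividing by $m$ bounds what earlier observations reveal about the next one, which rules out learning when $m\ll N/d^2$.

# Appendices

The standard facts (F1)–(F4) are stated in Appendix C. Throughout, $Z$ is a standard Gaussian vector.

## A. Proofs: upper bound

### A.1. Proof of Theorem 2.1

Write $p=e^{-V}$, $q=e^{-W}$ and $u=T_p-T_q$. For $0\le r\le1$, let $A_r=\nabla T_q+r\nabla u$ and
$$\psi(r)=E\big[W(T_q(Z)+ru(Z))-\log\det A_r(Z)\big].$$
By (F3), $A_r$ is symmetric and $cI\preceq A_r\preceq\sigma I$ for some $c>0$. These bounds and the bounded Hessian of $W$ justify differentiating under the expectation.

Change of variables gives $h(p)=h(\varphi_1)+E\log\det\nabla T_p$, and similarly for $q$. Hence $D(p\|q)=\psi(1)-\psi(0)$.

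Integrating the Lipschitz field $u\circ T_p^{-1}$ by parts against $p$ gives
$$E\langle\nabla V(T_p),u\rangle=E\operatorname{tr}(A_1^{-1}\nabla u).$$
The same identity holds with $W,T_q,A_0$. Therefore
$$\psi'(0)=0,\qquad \psi'(1)=E\langle(\nabla W-\nabla V)(T_p),u\rangle\le\sqrt{\mathcal I(p\|q)}\,\|u\|.$$

Let $u_j$ be the Hermite component of $u$ of degree $j$. Since $\nabla u$ is symmetric,
$$\psi''(r)=E\big[\langle\nabla^2W\,u,u\rangle+\|A_r^{-1/2}\nabla u\,A_r^{-1/2}\|_{\rm HS}^2\big]\ge\frac1{\sigma^2}\sum_{j\ge0}(1+j)\|u_j\|^2=:m.$$
Taylor's formula at the two endpoints gives $m/2\le D(p\|q)\le\psi'(1)-m/2$. The left inequality of (3) follows.

Also $\sigma^2m\ge k\|u\|^2-k\|\Pi_ku\|^2$. Maximizing $\sqrt{\mathcal I(p\|q)}\,x-kx^2/(2\sigma^2)$ over $x$ gives the right inequality. $\square$

### A.2. Proof of Proposition 2.2

For $s,s'\in[1/k,\bar t]$, the left inequality of (3) and data processing give
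$$\|T_{f_s}-T_{f_{s'}}\|^2\le2(1+\bar t)D(\varphi_s\|\varphi_{s'})\le(1+\bar t)\,dk^2(s-s')^2.\tag{6}$$
Set $\eta^2=2d(1+\bar t)^{-k}/(k\bar t)$. Choose a grid of $[1/k,\bar t]$ with mesh at most $\eta/(4k\sqrt{d(1+\bar t)})$ and with at most $C(\bar t)^k$ points.

Each $\Pi_kT_{f_s}$ lies in a ball of radius $\sqrt{(2+\bar t)d}$, in a space of dimension at most $d\binom{d+k}{k}$. Partition this ball into cells of diameter at most $\eta/2$. The volumetric bound allows a partition of log-cardinality at most $C(\bar t)\,kd\binom{d+k}{k}$.

Declare two members of $\mathcal F_d$ equivalent if they occupy the same cell at every grid point. Let $\mathcal N$ contain one member of each class. It has the stated size. By (6), equivalent $f,g$ satisfy $\|\Pi_k(T_{f_s}-T_{g_s})\|\le\eta$ throughout $[1/k,\bar t]$.

Put $D(s)=D(f_s\|g_s)$. By (F4), and (3) with $\sigma^2=1+s$,
$$D'(s)=-\tfrac12\mathcal I(f_s\|g_s)\le-\frac{k}{1+s}D(s)+\frac{k^2\eta^2}{2}.$$
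Moreover $D(1/k)\le kW_2^2(f,g)/2\le4dk$. Integration yields
$$(1+s)^kD(s)\le4e\,dk+\tfrac12\bar t(1+\bar t)^kk^2\eta^2\le12dk.$$
For $s\ge2/k$, Lemma C.1 and the inequality $1+s\le(1+s-1/k)(1+1/k)$ give
$$\mathcal I(f_s\|g_s)\le2kD(s-1/k)\le24e\,dk^2(1+s)^{-k}.$$
Adding the two bounds proves the proposition. $\square$

### A.3. Proof of Theorem 2.3

Constants here depend only on $\bar t$. Let $W=-\log g_t$. Its gradient is $1/t$-Lipschitz and has mean zero under $g_t$. Hence
$$|\nabla W(y)|\le\frac{|y|+\sqrt{(2+\bar t)d}}{t},\qquad 0\le\Delta W\le\frac dt.$$
Both $|L_{g,t}(y)-L_{g,t}(0)|$ and $|S_{g,t}(y)|$ are thus at most $Ck^2(|y|^2+d)$. By (F2), $|Y|^2$ has subexponential norm at most $Cd$.

Let $\omega$ be the largest deviation, over $g\in\mathcal N$, of either empirical contrast from its mean. Bernstein's inequality gives, with probability at least $1-4e^{-v}$,
$$\omega\le Cdk^2\left(\sqrt{\frac{\log|\mathcal N|+v}{n}}+\frac{\log|\mathcal N|+v}{n}\right).\tag{7}$$
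The assumption on $n$ therefore ensures $E\omega\le Cdk^2(1+\bar t)^{-k}$. By (4) and Proposition 2.2, each of the four losses is at most $80dk^2(1+t)^{-k}+2\omega$. $\square$

### A.4. Proof of Theorem 1.1(iii)

We need three lemmas. The first converts score error into moments of the density ratio.

**Lemma A.1.** *Let $f,g\in\mathcal F_d$, $\lambda\ge1$, $\zeta\in(0,1)$ and $s\ge\lambda\sqrt{8/\zeta}$. If $\iota=\mathcal I(f_s\|g_s)\le1$, then*
$$\int(f_s/g_s)^\lambda f_s\le1+C(s,\lambda,\zeta)\,\iota^{1-\zeta}.$$

*Proof.* Take expectations under $f_s$. Put $u=\log(f_s/g_s)$, $\xi=|\nabla u|$ and $b=\lambda^2(1+s)$. By (F2), $Eu\le(1+s)\iota/2$ and $Ee^{\lambda u}\le e^{\lambda Eu}Ee^{b\xi^2}$.

By (F1), $\xi$ is $1/(s(1+s))$-Lipschitz. Since $E\xi\le1$,
$$P(\xi>1+v)\le e^{-s^2(1+s)v^2/2}.$$
As $b/\zeta\le s^2(1+s)/8$, the quantity $E[b\xi^2e^{b\xi^2/\zeta}]$ is bounded independently of $d$. Hölder's inequality now gives
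$$Ee^{b\xi^2}-1\le E[b\xi^2e^{b\xi^2}]\le(b\iota)^{1-\zeta}\big(E[b\xi^2e^{b\xi^2/\zeta}]\big)^\zeta.\qquad\square$$

For fixed $g\in\mathcal F_d$ and $0<s<r$, define
$$Q_{s,r}v=\frac{(vg_s)*\varphi_{r-s}}{g_r}.$$
This is the posterior expectation of $v$ in a Gaussian channel. It contracts $L^p(g_s)$ into $L^p(g_r)$ for every $p\ge1$, and it sends $f_s/g_s$ to $f_r/g_r$. Also $Q_{r,t}Q_{s,r}=Q_{s,t}$. In the rest of this subsection, unmarked norms are the corresponding $L^2$ norms.

**Lemma A.2.** *Fix $0<s<r$. For each integer $j\ge1$ there is a subspace $E\subset L^2(g_r)$, of dimension at most $j^2\binom{d+j}{j}$, such that*
$$\operatorname{dist}(Q_{s,r}v,E)\le\Big(\frac{1+s}{1+r}\Big)^{(1+o(1))j/2}\|v\|\qquad\text{for all }v\in L^2(g_s).$$
*Here $o(1)$ refers to $j\to\infty$ and is uniform in $d$ and $g$.*

*Proof.* Choose $s=s_0<\dots<s_{j^2}=r$ with the numbers $1+s_i$ in geometric progression. Put $b_i=s_i-s_{i-1}$, $v_0=v$ and $v_i=Q_{s,s_i}v$.

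The gradient of $v_i$ is $b_i^{-1}$ times the posterior covariance between $v_{i-1}$ and the channel input. The input has posterior covariance at most $b_iI$. Cauchy–Schwarz and the law of total variance give
$$b_i\|\nabla v_i\|^2\le\|v_{i-1}\|^2-\|v_i\|^2.$$

Suppose each $v_i\circ T_{g_{s_i}}$, $i\ge1$, is orthogonal to the polynomials of degree less than $j$. This imposes at most $j^2\binom{d+j}{j}$ continuous linear conditions on $v$. The Hermite expansion and (F3) give $j\|v_i\|^2\le(1+s_i)\|\nabla v_i\|^2$. With $\Lambda=\log\frac{1+r}{1+s}$, it follows that
$$\|Q_{s,r}v\|^2\le\big(1+j(1-e^{-\Lambda/j^2})\big)^{-j^2}\|v\|^2=e^{-(1+o(1))j\Lambda}\|v\|^2.$$
Take $E$ to be the image under $Q_{s,r}$ of the orthogonal complement of the constrained subspace. $\square$

The next proof uses a Harnack inequality in the manner of Wang (1997).

**Lemma A.3.** *If $1+t\ge6(1+r)$, then $\|Q_{r,t}v\|_{L^4(g_t)}\le\|v\|_{L^2(g_r)}$.*

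*Proof.* By contractivity, it suffices to treat $1+t=6(1+r)$. The posteriors $\nu_y$ form an exponential family with parameter $y/(t-r)$ and covariance at most $(1+r)I$. Taking a second difference of the log-partition function gives
$$\int\Big(\frac{d\nu_y}{d\nu_{y'}}\Big)^2d\nu_{y'}\le\exp\frac{(1+r)|y-y'|^2}{(t-r)^2}\le\exp\frac{|y-y'|^2}{4(1+t)}.$$
Write $Q=Q_{r,t}$. By Cauchy–Schwarz,
$$(Qv(y))^4\le\exp\inf_{y'}\Big\{2\log Q(v^2)(y')+\frac{|y-y'|^2}{2(1+t)}\Big\}.$$
By the last inequality in (F2) and Jensen's inequality, the integral against $g_t$ is at most $\exp(2\int g_t\log Q(v^2))\le\|v\|^4$. $\square$

*Proof of Theorem 1.1(iii).* Assume $\delta<1$. Set
$$\zeta=\delta/7,\quad \lambda=12/\zeta,\quad s=\lambda\sqrt{8/\zeta},\quad k=\lceil(1-\zeta)\kappa\rceil,\quad \epsilon=(1+t)^{-(1-2\zeta)\kappa/2}.$$
Take $t$ large enough that $r=(1+t)/6-1$ exceeds $s$.

Write $x\lessapprox y$ if eventually $x\le C^\kappa y$, where $C$ depends only on $\zeta$. Since $\kappa/\log d\to\infty$, this notation absorbs powers of $d$ and $\kappa$, as well as constants depending on $t$. Split the data into five parts of size $\lfloor n/5\rfloor$.

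*Step 1: the pilot.* Take $\mathcal N$ from Proposition 2.2 with $\bar t=t$. Then $\log|\mathcal N|\le n^{1-\zeta+o(1)}$. Using the first part of the data, with noise added at the appropriate levels, let $g$ minimize
$$(1+s)^kP_nS_{g,s}+(1+r)^kP_nS_{g,r}.$$
By (4) and (7), with probability $1-O(1/n)$,
$$(1+s)^k\mathcal I(f_s\|g_s)+(1+r)^k\mathcal I(f_r\|g_r)\le161dk^2.$$
Condition on such a $g$. Put $w_s=f_s/g_s$ and $u=f_r/g_r-1=Q_{s,r}(w_s-1)$. For large $d$, Lemma A.1 gives
$$\int w_s^\lambda f_s\le2,\qquad \|u\|\le\|w_s-1\|\le1,\qquad \|u\|\lessapprox\epsilon.\tag{8}$$

Apply Lemma A.2 with $j=\lceil3k/2\rceil$ and with $j=2k$. We obtain orthogonal projections $P_1,P_2$, determined by $g$, whose ranks $N_1,N_2$ satisfy
$$N_1\le n^{3(1-\zeta)/2+o(1)},\quad N_2\le n^{2(1-\zeta)+o(1)},\quad \|u-P_1u\|\lessapprox\epsilon^{3/2},\quad \|u-P_2u\|\lessapprox\epsilon^2.\tag{9}$$

*Step 2: expansion of the bias.* Let $t'\in[t,t+1]$. Define
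$$B_j(v_1,\dots,v_j)=\int g_{t'}\prod_iQ_{r,t'}v_i,\qquad j=2,3.$$
By Lemma A.3, both forms have norm at most one. Uniformly for $x\ge-1$,
$$(1+x)\log(1+x)-x=x^2/2-x^3/6+O(x^4).$$
Another use of Lemma A.3 therefore gives
$$D(f_{t'}\|g_{t'})=\tfrac12B_2(u,u)-\tfrac16B_3(u,u,u)+O(\|u\|^4).$$

Introduce the finite-rank forms
$$\tilde B_2(v_1,v_2)=B_2(P_2v_1,\,2v_2-P_2v_2),\qquad \tilde B_3(v_1,v_2,v_3)=B_3(P_1v_1,\,P_1v_2,\,3v_3-2P_1v_3).$$
Replacing $B_2$ by $\tilde B_2$ changes its value at $u$ by at most $\|u-P_2u\|^2$. Replacing $B_3$ by $\tilde B_3$ changes its value by at most $4\|u\|\|u-P_1u\|^2$. By (8) and (9), both errors and the Taylor remainder are $\lessapprox\epsilon^4$.

*Step 3: estimation of the forms.* From each of three further parts of the data, generate observations $Y_i\sim f_s$. Define a random linear functional $\hat u$ by
$$\langle\hat u,v\rangle=\operatorname{average}_i\,(v*\varphi_{r-s})(Y_i)-\int vg_r.$$
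Evaluate $\tilde B_2$ and $\tilde B_3$ with independent copies of $\hat u$ in their slots. Finite rank makes this well defined.

For the analysis, set $A=n^{\zeta/4}$ and multiply each summand by $\mathbf 1\{w_s(Y_i)\le A\}$. By (8), this changes nothing outside an event of probability $O(n^{-2})$. The modified functional has mean $\bar u=Q_{s,r}(w_s\mathbf 1\{w_s\le A\})-1$, and
$$\|\bar u-u\|^2\le2A^{1-\lambda}\le2n^{-2}.$$
The map $v\mapsto v*\varphi_{r-s}$ is the adjoint of $Q_{s,r}$, so it is a contraction. The covariance operator of the modified functional is therefore at most $(CA/n)I$.

Expand each slot into its mean and its centered part. A term with $j$ centered slots has second moment at most $(CA/n)^j$ times the squared Hilbert–Schmidt norm of the form in those slots. That squared norm is $O(1)$ for $j=1$, $O(N_1+N_2)$ for $j=2$, and $O(N_1^2)$ for $j=3$. The total variance is thus eventually at most
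$$CA^3\Big(\frac1n+\frac{N_1+N_2}{n^2}+\frac{N_1^2}{n^3}\Big)\le n^{-\zeta}.$$

Use the last part of the data to estimate $-\int f_{t'}\log g_{t'}$, with expected error $O(d/\sqrt n)$. Subtract the estimate of $\tilde B_2/2-\tilde B_3/6$. Clip the result to the entropy interval in (F1), so that the exceptional events cost $O(d/n)$.

Every fixed negative power of $n$ is $o(\epsilon^4)$. The expected error for $h(f_{t'})$ is therefore $\lessapprox\epsilon^4$, uniformly in $f$ and in $t'\in[t,t+1]$.

*Step 4: the Fisher information.* For each fixed $m$, the $m$th time derivative of $h(f_{t'})$ on $[t,t+1]$ is $O(d^{m+1})$. Indeed, $\partial_{t'}^jf_{t'}/f_{t'}$ is a conditional expectation of $(\partial_{t'}^j\varphi_{t'}/\varphi_{t'})(\sqrt{t'}Z)$. Each of its fixed $L^p(f_{t'})$ norms is thus $O(d^j)$. Also $\|\log f_{t'}\|_{L^2(f_{t'})}=O(d)$, by (F1) and the gradient bound in Appendix A.3. Differentiating $f_{t'}\log f_{t'}$ and applying Hölder's inequality proves the claim.

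Take $m=\lceil1/\zeta\rceil$ and $\theta=\epsilon^{4/m}$. Interpolate the entropy estimates at $t,t+\theta,\dots,t+(m-1)\theta$ by a polynomial of degree less than $m$. Report twice its derivative at $t$. By (F4), the expected error for $\mathcal I_t$ is
$$\lessapprox\epsilon^4/\theta+\theta^{m-1}\lessapprox(1+t)^{-(2-6\zeta)\kappa}.$$
Finally, choose $t_\delta$ so large that the constant $C$ in $\lessapprox$ is at most $(1+t_\delta)^\zeta$. $\square$

## B. Proofs: lower bound

We use the construction (5). Call a quantity *negligible* if it is $O(n^{-c})$ for some fixed $c>0$. By Lemma C.2, multiplication by $d^CC^\kappa$ preserves negligibility. So does division by $t$, since eventually $1/t\le\kappa$.

### B.1. The prior

Let $K(x,y)=EH(x)H(y)$. The Gaussian moment formula gives
$$E\prod_{i=1}^mw(x_i)=\exp\Big(\beta^2\sum_{i<j}K(x_i,x_j)\Big).\tag{10}$$

**Lemma B.1.** *Write $K=K(Z,Z')$ for independent standard Gaussian vectors $Z,Z'$. Then $EK=0$, and eventually $E[K^2e^{\beta^2|K|}]\le Cd^2/N$. Consequently,*
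$$\operatorname{Var}M\le Cd^2/N,\qquad E[Ke^{\beta^2K}]\le Cd^2/N.\tag{11}$$

*Proof.* Let $U$ be the inner product of the directions of $Z$ and $Z'$. It is independent of their lengths, and $P(|U|>u)\le2e^{-du^2/2}$.

By the addition formula, $K$ equals $d\,G(U)$ times the two radial cutoffs. Here $G$ is the Gegenbauer polynomial normalized by $G(1)=1$. It satisfies $|G|\le1$, $EG(U)=0$ and $EG(U)^2=1/N$.

Laplace's formula states that $G(u)=E(u+i\sqrt{1-u^2}\,\xi)^\ell$, where $\xi$ is a coordinate of a uniform point on $S^{d-2}$. Hence $|G(u)|\le(|u|+C\sqrt{\ell/d})^\ell$. Put $u_0=4\sqrt{\log N/d}$. Since $\ell=o(\log N)$, eventually
$$|G(u)|\le(2\max(|u|,u_0))^\ell.$$

On $|U|\le u_0$ we have $|K|\le d\,n^{-a/2+o(1)}\le1$. This event contributes at most $ed^2/N$.

On its complement, $|G(U)|\le4U^2$. By Cauchy–Schwarz, its contribution is at most
$$d^2\big(Ee^{8\beta^2dU^2}\big)^{1/2}P(|U|>u_0)^{1/2}\le Cd^2N^{-4}.$$

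For (11), use $\operatorname{Var}M=E[e^{\beta^2K}-1-\beta^2K]$ and $E[Ke^{\beta^2K}]=E[K(e^{\beta^2K}-1)]$. $\square$

On each great circle, $F$ is a trigonometric polynomial of degree at most $\ell$. Bernstein's inequality bounds its spherical gradient by $\ell\|F\|_\infty$ and its spherical Hessian by $\ell^2\|F\|_\infty$. A $1/(2\ell)$-net of the sphere then gives
$$P(\|F\|_\infty>2v)\le2(C\ell)^de^{-v^2/2}.\tag{12}$$

Set $\eta=N^{-1/2}n^{\delta/4}$. For a large absolute constant $C$, let
$$\mathcal G=\{\|F\|_\infty\le C\sqrt{d\log\ell}\}\cap\{|M-1|\le\eta\}.$$
Since $EM=1$, (11) and (12) show that $P(\mathcal G^c)$ is negligible. So is $\eta$. Let $\pi$ be the law of $H$ conditioned on $\mathcal G$.

On $\mathcal G$, the derivative bounds give
$$|\nabla H|\le C\ell\sqrt{d\log\ell},\qquad \|\nabla^2\log w\|_{\rm op}\le C\beta\ell^2\sqrt{\log\ell}+C\beta^2\le1/\ell.\tag{13}$$
The density $f^H$ is also even. After multiplying observations by $c_\ell=\sqrt{1-1/\ell}$, both $f^H$ and $\varphi_1$ therefore become members of $\mathcal F_d$.

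We work before this dilation, at noise level $s=t/c_\ell^2$. Dilation preserves Kullback–Leibler divergences and entropy differences. It multiplies Fisher informations and score losses by $c_\ell^{-2}\ge1$. Also $\log(1+s)\sim\log(1+t)$.

### B.2. Dependence and separation

**Lemma B.2.** *Let $D_m=D\big(E_\pi(f^H)^{\otimes m}\,\|\,\varphi_1^{\otimes m}\big)$. Eventually, for every $m\ge1$,*
$$D_m\le2P(\mathcal G^c)+2m\eta+Cd^2m^2/N.$$

*Proof.* By (10), the likelihood ratio is at most
$$P(\mathcal G)^{-1}(1-\eta)^{-m}\exp\Big(\beta^2\sum_{i<j}K(x_i,x_j)\Big).$$
Take logarithms and integrate under the mixture. It remains to bound the mean of one pair term.

The kernel $K$ is positive semidefinite, so its quadratic form at $w\varphi_1$ is nonnegative for every $H$. We may therefore remove the conditioning:
$$E_\pi\iint K(x,y)f^H(x)f^H(y)\,dx\,dy\le\frac{E[Ke^{\beta^2K}]}{P(\mathcal G)(1-\eta)^2}\le\frac{Cd^2}{N}.\qquad\square$$

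**Lemma B.3.** *The separation $\Gamma=E_\pi D(f^H_s\|\varphi_{1+s})$ satisfies*
$$\Gamma\ge d(1+t)^{-(a+o(1))\kappa},\qquad E_\pi\mathcal I(f^H_s\|\varphi_{1+s})\ge\frac{2\Gamma}{1+s}.$$

*Proof.* The second inequality is the Gaussian log-Sobolev inequality. For the first, put $\rho=(1+s)^{-1/2}$ and $U_\rho v(x)=Ev(\rho x+\sqrt{1-\rho^2}Z)$. Define $J=\int w\,(U_\rho H)\,\varphi_1$.

Given $H$, let $Y\sim f^H_s$. Then $H(\rho Y)$ has mean $J/M$, whereas $\int H\varphi_1=0$. Talagrand's inequality and (13) give, on $\mathcal G$,
$$D(f^H_s\|\varphi_{1+s})\ge\frac{(J/M)^2}{C\ell^2d\log\ell}.\tag{14}$$

Let $\psi_j(x)=\chi(|x|/\sqrt d)\Upsilon_j(x/|x|)$. Gaussian integration by parts in the coefficients $\xi_j$ gives
$$EJ=\frac{\beta d}{N}\sum_j\langle\psi_j,U_\rho\psi_j\rangle_{L^2(\varphi_1)}.$$
We have $\|\psi_j\|^2=1-O(e^{-cd})$. Since $E|Z|^{-2}=1/(d-2)$,
$$\|\nabla\psi_j\|^2\le\frac{\ell(\ell+d-2)}{d-2}+O(e^{-cd})=(1+o(1))\ell.$$
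The operator $U_\rho$ multiplies Hermite degree $i$ by $\rho^i$. Jensen's inequality over the Hermite weights therefore yields
$$\langle\psi_j,U_\rho\psi_j\rangle\ge\|\psi_j\|^2\rho^{\|\nabla\psi_j\|^2/\|\psi_j\|^2}\ge\tfrac12\rho^{(1+o(1))\ell}.$$

It remains to account for the conditioning and the normalization. Since $|J|\le M\sup|H|$,
$$E|J|\mathbf 1_{\mathcal G^c}\le(EM^2)^{1/2}(E\sup|H|^4)^{1/4}P(\mathcal G^c)^{1/4}.$$
This is negligible by (11) and (12). On $\mathcal G$, the difference $|J/M-J|\le\eta\sup|H|$ is also negligible. Hence $E_\pi[J/M]\ge\frac13\beta d\,\rho^{(1+o(1))\ell}$.

Apply Jensen's inequality in (14). Powers of $\ell$ are absorbed into the exponent because $\log\ell=o(\kappa\log(1+t))$. $\square$

### B.3. Proof of Theorem 3.1

*Score and density.* Take $a=1+\delta$. Let $p^{(m)}$ be the posterior mean of $f^H$ after $m$ observations. The chain rule gives
$$ED(p^{(m)}\|\varphi_1)=D_{m+1}-D_m.$$
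These increments are nondecreasing, because $p^{(m)}$ is a martingale and divergence is convex. Thus $ED(p^{(n)}\|\varphi_1)\le D_{2n}/n$, which is negligible by Lemma B.2.

The Bayes estimators are $p^{(n)}_s$ and its score. Their Bayes risks are, respectively,
$$\Gamma-ED(p^{(n)}_s\|\varphi_{1+s})\qquad\text{and}\qquad E_\pi\mathcal I(f^H_s\|\varphi_{1+s})-E\mathcal I(p^{(n)}_s\|\varphi_{1+s}).$$
The subtracted terms are negligible, by data processing and Lemma C.1. Lemma B.3 gives the first claim.

*Entropy and Fisher information.* Take $a=2+\delta$. Now $D_n$ is negligible. By Pinsker's inequality, so is the total variation distance $\tau$ between the mixture and $\varphi_1^{\otimes n}$.

Put $b=E_\pi\int|x|^2f^H-d$. Since $D_1$ is negligible, Talagrand's inequality shows that $b$ is negligible. Write $\mathcal I(p)=\int|\nabla p|^2/p$. Expanding the two divergences gives
$$h(\varphi_{1+s})-E_\pi h(f^H_s)=\Gamma-\frac{b}{2(1+s)},$$
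$$E_\pi\mathcal I(f^H_s)-\mathcal I(\varphi_{1+s})=E_\pi\mathcal I(f^H_s\|\varphi_{1+s})-\frac{b}{(1+s)^2}.$$
By Lemma B.3, each gap is eventually at least $c\Gamma$, for a fixed $c>0$.

After dilation, (F1) confines each functional to a known interval of length at most $d/t$. We may clip any estimator to that interval. Its means under the two sampling laws then differ by at most $d\tau/t$. Twice its worst-case absolute error is consequently at least $c\Gamma-d\tau/t$. The subtracted term is negligible, and the second claim follows. $\square$

## C. Auxiliary results

We use the following standard facts. General references are Bakry, Gentil and Ledoux (2014) and, for the exponential inequalities in (F2), Bobkov and Götze (1999). The symbol $W_2$ denotes the quadratic Wasserstein distance.

**(F1)** For $f\in\mathcal F_d$, the Brascamp–Lieb inequality gives $\operatorname{Cov}(f)\preceq I$, so $\int|x|^2f\le2d$. It also gives
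$$(1+s)^{-1}I\preceq-\nabla^2\log f_s\preceq s^{-1}I.$$
Moreover $0\le\mathcal I_s\le d/s$ and $\frac d2\log(2\pi es)\le h(f_s)\le\frac d2\log(2\pi e(1+s))$.

**(F2)** Suppose $Y\sim q=e^{-W}$, where $W-|x|^2/(2\sigma^2)$ is convex. Then $\operatorname{Cov}(Y)\preceq\sigma^2I$, and for every density $p$,
$$W_2^2(p,q)\le2\sigma^2D(p\|q)\le\sigma^4\mathcal I(p\|q).$$
An $L$-Lipschitz function of $Y$ exceeds its mean by $v$ with probability at most $e^{-v^2/(2\sigma^2L^2)}$. For locally Lipschitz, $q$-integrable $u$,
$$Ee^{u(Y)-Eu(Y)}\le Ee^{\sigma^2|\nabla u(Y)|^2},\qquad E\exp\inf_y\Big\{u(y)+\frac{|Y-y|^2}{2\sigma^2}\Big\}\le e^{Eu(Y)}.$$

**(F3)** If $p$ is $\sigma$-regular, then $T_p$ is a smooth diffeomorphism with symmetric Jacobian, and $cI\preceq\nabla T_p\preceq\sigma I$ for some $c>0$ (Caffarelli, 2000; Cordero-Erausquin and Figalli, 2019).

**(F4)** For $f,g\in\mathcal F_d$ and $s>0$,
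$$\partial_sh(f_s)=\tfrac12\mathcal I_s,\qquad \partial_sD(f_s\|g_s)=-\tfrac12\mathcal I(f_s\|g_s),\qquad D(f_s\|g_s)\le\frac{W_2^2(f,g)}{2s}.$$

**Lemma C.1.** *If $q$ is log-concave and $p$ is any density, then $\mathcal I(p_s\|q_s)\le2D(p\|q)/s$.*

*Proof.* Let $p^y,q^y$ be the posteriors given the noisy observation $y$. By Tweedie's formula, $s\nabla\log(p_s/q_s)(y)$ is the difference of their means. The posterior $q^y$ is $1/s$-strongly log-concave. By (F2), the squared difference of the means is at most $2sD(p^y\|q^y)$. Integrate against $p_s$ and use the chain rule, which gives $\int D(p^y\|q^y)p_s(y)\,dy\le D(p\|q)$. $\square$

**Lemma C.2.** *Under (2), $\kappa\to\infty$ and $d^CC^\kappa=n^{o(1)}$ for each fixed $C\ge1$. If $j\sim a\kappa$ with $a>0$ fixed, then $\binom{d+j}{j}=n^{a+o(1)}$.*

*Proof.* We have $\kappa\ge\log n/\log d$ and $\kappa=o(\log n)$, which give the first two claims. For the last, $\log\binom{d+j}{j}=j(\log(d/j)+O(1))$ and $\log(d/j)\sim\log(d/\log n)$. $\square$
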